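# Obtaining All $n$-Way Sensitivity Functions from One-Way Analyses: The Price of Exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

One propagation in a junction tree delivers the one-way sensitivity functions of a probability for all $M$ parameters under study. We ask how often this must be repeated, at different parameter settings, to obtain the $n$-way functions for all sets of $n$ parameters. We consider deterministic methods that use exact arithmetic and learn about the network only through these one-way functions. Counting equations suggests $\binom Mn/M$ repetitions. We prove that, for $n\ge3$ and $M\ge n^6$, the optimal worst-case number is $(1+\Theta(1/n))\binom Mn/M$. The lower bound allows arbitrary, adaptively chosen settings and holds already for polytrees. The upper bound is attained by settings that each alter at most $n+1$ parameters, apart from a fraction $O(1/n)$ of them. For fixed $n$ and growing $M$, the excess of order $1/n$ disappears as soon as any positive error is tolerated.

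## 1 INTRODUCTION

The numbers in a Bayesian network are seldom known precisely, and a *sensitivity analysis* shows how much this matters for its conclusions. A one-way analysis expresses an output probability as a function of one parameter. Inaccuracies may reinforce one another, however, and detecting this takes an $n$-way analysis. An analyst who does not know which parameters interact has to examine every set of $n$ among the $M$ relevant ones.

Kjærulff & van der Gaag (2000) showed that all one-way functions of a posterior can be read off a junction tree after one inward and two outward passes. They also raised the task of analysing all sets of at most $n$ parameters. For parameters that do not share a clique, they proposed to repeat the one-way analysis at new parameter values and to solve the resulting linear equations. We call one such repetition a *round*. The proposal is attractive because it needs nothing beyond an ordinary inference engine.

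There are about $\binom Mn$ unknowns, and a round supplies $M+1$ equations. No choice of settings can therefore do much better than $\binom Mn/M$ rounds. The usual way of computing higher derivatives by repeated propagation (Darwiche 2003, Chan & Darwiche 2004) takes about $n$ times as many. The best published Turán systems that we know of (Gao et al. 2026) can be used to lower this factor to about 4.

In this paper, we determine how closely the count can be approached. Let $P(M,n)$ be the least worst-case number of rounds from which all $n$-way functions can be obtained exactly. We prove that, for $n\ge3$ and $M\ge n^6$,

$$\Big(1+\frac1{7n}\Big)\frac1M\binom Mn\;\le\;P(M,n)\;\le\;\Big(1+\frac Cn\Big)\frac1M\binom Mn, \tag{1}$$

where $C$ is an absolute constant. The lower bound comes from a dilemma. Settings that alter few parameters produce redundant equations, while settings that alter many bring in unwanted coefficients of order above $n$. The upper bound shows that both losses can be held to a fraction $O(1/n)$.

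A different approach is to modify the inference algorithm, for instance by propagating tables of coefficients (Coupé et al. 2000). Such methods use the probability tables directly, and our lower bound does not apply to them.

Section 2 turns the problem into one of interpolation, and Section 3 reviews what available results give. Section 4 proves the lower bound. Section 5 introduces the building blocks of our method, which are assembled in Section 6. Section 7 discusses limitations and open questions.

## 2 THE BASIC PROBLEM

Let $x_1,\dots,x_M$ be parameters from $M$ different conditional distributions, with initial values strictly between 0 and 1. The other entries of each distribution are co-varied proportionally. A *setting* is a vector $z$ of shifts from the initial values. A posterior $p(a\,|\,e)$ is the quotient of $p(a,e)$ and $p(e)$, and each of these is a multilinear polynomial

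$$f(z)=\sum_{S\subseteq\{1,\dots,M\}}c_S\,z^S,\qquad z^S=\prod_{i\in S}z_i .$$

The same settings can serve for numerator and denominator, so we consider a single polynomial $f$.

The $n$-way function for a set $A$ is obtained by putting $z_i=0$ outside $A$. Knowing all $n$-way functions thus means knowing $c_S$ for all $|S|\le n$. The $M$ one-way functions at a setting $z$ carry the same information as $f(z)$ and $\nabla f(z)$, and we take these to be the result of a round at $z$.

Throughout, $M\ge n\ge2$ and $N=\binom Mn$. We write $S+w$ for $S\cup\{w\}$ and $S-w$ for $S\setminus\{w\}$. Let $W_d$ be the space of multilinear polynomials with $c_S=0$ for $|S|<d$. A set $Z\subset\mathbb R^M$ is *determining* if every multilinear polynomial whose value and gradient vanish on $Z$ lies in $W_{n+1}$. We define $P(M,n)$ formally as the least size of a determining set. The following theorem justifies this.

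**Theorem 1** *All $n$-way functions can be obtained from $P(M,n)$ rounds, at fixed settings arbitrarily close to the initial one. Conversely, a deterministic method that learns about the network only through rounds needs $P(M,n)$ rounds in the worst case, even if it chooses its settings adaptively. This holds already for polytrees of size polynomial in $M$ and $P(M,n)$, with no two varied parameters in the same clique.*

*Proof:* By linearity, the rounds at a determining set fix all $c_S$ with $|S|\le n$. The set stays determining when multiplied by any $\delta>0$, since $f(\delta z)$ has coefficients $\delta^{|S|}c_S$.

For the converse, answer all rounds as if $f$ were the constant $1/(2M+2)$, and suppose that the method stops after $k<P(M,n)$ rounds. Some multilinear $g$ has zero value and gradient at the $k$ settings, and has a coefficient of order at most $n$ equal to 1. These are $k(M+1)+1$ linear conditions. We may therefore take $g=\sum_Sg_Sx^S$ to have $L\le k(M+1)+1$ monomials in the original parameters.

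Let $X_1,\dots,X_M$ be binary roots with $p(X_i=1)=x_i$. For each of the $L$ sets $S$, partition $\{0,1\}^M$ into $|S|+1$ subcubes. The *main* subcube has $X_i=1$ for all $i\in S$. The others specify the first $i\in S$ with $X_i=0$.

A further root $H_0$ has one state for each subcube of each partition, with prior $1/(L(M+1))$, and a state $\bot$ with the remaining mass. The variable $H_i$ copies $H_{i-1}$ if this is a subcube that permits the value of $X_i$, and equals $\bot$ otherwise. Finally, $H_M$ has a binary child $Y$. The probability of $Y=1$ is $\frac12+\varepsilon g_S$ given the main subcube of $S$, is $\frac12$ given any other subcube, and is 0 given $\bot$. This network is a polytree with cliques $\{H_{i-1},X_i,H_i\}$ and $\{H_M,Y\}$, and

$$p(Y=1)=\frac1{2M+2}+\frac{\varepsilon\,g}{L(M+1)} .$$

The networks with $\varepsilon=0$ and with a small $\varepsilon>0$ both agree with the answers given, but their $n$-way functions differ. □

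Note that $p(Y=1)$ is both a probability of evidence and a posterior with empty evidence. Our lower bound thus applies to either kind of output.

## 3 CURRENT METHODS

For a single set of $n$ parameters, Kjærulff & van der Gaag count $2n+1$ equations per round. At most $n+1$ of these are independent, so their estimate of the number of rounds is too low. For example, two rounds give at most 10 equations for the 16 coefficients of a 4-way function. The correct value, $P(n,n)=\lceil2^n/(n+1)\rceil$, follows from the theorem of Catalisano et al. (2011) on secant varieties of products of lines.

When $M$ is large, rounds should be shared among sets. Let $1_S$ be the indicator vector of $S$. For $w\notin S$,

$$\partial_wf(1_S)=\sum_{T\subseteq S}c_{T+w}. \tag{2}$$

The settings $1_S$ with $|S|\le n-1$ are therefore determining. This is in essence the method of Darwiche (2003) and Chan & Darwiche (2004), and it takes about $nN/M$ rounds.

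Among the sets of size $n-1$, equation (2) only requires a *Turán system*, that is, a family with a member inside every $n$-set. Pikhurko (2025) constructed such systems of density $O(1/n)$, and Gao et al. (2026) achieved density $4/(n+1)$. This gives about $4N/M$ rounds. In the other direction, a Turán system has density at least $1/(n-1)-o(1)$ as $M\to\infty$ (de Caen 1983). That bound does not cover settings with general real entries.

General settings do attain the count if an error is tolerated. For $n\ge3$ and $M\ge6$, a homogeneous polynomial of degree $n$ is determined by its gradients at $\lceil\binom{M+n-1}{n}/M\rceil$ general points (Alexander & Hirschowitz 1995). Use (2) to find and subtract the terms of $f$ of degree below $n$. As $\delta\to0$, the vector $\delta^{1-n}\nabla f(\delta v)$ then tends to the gradient at $v$ of the part of degree $n$. For $M\ge n^6$, therefore,

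$$\big(1+O(n^2/M)\big)\,N/M \tag{3}$$

rounds give all $n$-way functions to any prescribed accuracy. Removing the error by interpolation in $\delta$ would multiply the cost by about $M$, because $f$ may have degree $M$. The situation resembles the gap between exact and approximate bilinear algorithms (Bini 1980).

## 4 A LOWER BOUND FOR ARBITRARY SETTINGS

Fix a determining set $Z$. The *support* of a setting is the set of its nonzero coordinates. Let $\mathcal S$ be the family of supports of size $n-1$ that occur in $Z$, and let $Z_+$ consist of the settings with larger support. Call an $n$-set *covered* if it contains a member of $\mathcal S$, and let $u$ be the number of covered sets.

We first measure the redundancy among the small supports. The argument is the double counting that underlies de Caen's bound.

**Lemma 1** $\;|\mathcal S|\,(M-n+2)\ge u+u^2/(2nN)$.

*Proof:* Let $m(A)$ be the number of members of $\mathcal S$ inside the $n$-set $A$, and let $d(T)$ be the number that contain the $(n-2)$-set $T$. Put $\mu=\sum_Am(A)=|\mathcal S|(M-n+1)$, so that $\mu\ge u$. Count the ordered pairs of members whose union has size $n$. By $m(A)\le n$ and the Cauchy–Schwarz inequality,

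$$n(\mu-u)\ge\sum_Am(A)(m(A)-1)=\sum_Td(T)(d(T)-1)\ge\frac{(n-1)^2|\mathcal S|^2}{\binom M{n-2}}-(n-1)|\mathcal S| .$$

The fraction is at least $(n-1)\mu^2/(nN)\ge u^2/(2N)$. Hence $\mu+|\mathcal S|\ge u+u^2/(2nN)$. □

The next lemma is the main step. It shows that the other settings must spend some of their equations on coefficients of order above $n$.

**Lemma 2** $\;|Z_+|\,(M+4)\ge\big(1+\frac1{5n}\big)(N-u)$.

*Proof:* For a space $E$ of polynomials and a set $Z'$ of settings, let $r(E,Z')$ be the rank of the linear map that sends $g\in E$ to its values and gradients on $Z'$. Put $\eta=r(W_{n+1},Z_+)$.

Let $V$ be spanned by $W_{n+1}$ and the monomials $z^A$ of the uncovered $n$-sets. Every member of $V$ has zero value and gradient on $Z\setminus Z_+$. Since $Z$ is determining, the kernel of the map for $V$ and $Z_+$ lies in $W_{n+1}$. Therefore

$$N-u+\eta=r(V,Z_+)\le|Z_+|(M+1). \tag{4}$$

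To bound $\eta$ from below, take a set $R$ of indices. Let $V_R$ consist of the members of $V$ that involve only variables in $R$, and let $\nu_R$ be the number of uncovered $n$-sets in $R$. By the same property of the kernel, $r(V_R,Z_+)\ge\nu_R$.

Split $Z_+$ into the set $Z'$ of settings with support inside $R$ and the remainder $Z''$. Derivatives in directions outside $R$ vanish on $V_R$, so $r(V_R,Z')\le|Z'|(|R|+1)$.

Each setting in $Z''$ has a nonzero coordinate outside $R$. There is thus a linear form $\ell$ in the variables outside $R$ that is nonzero throughout $Z''$. For $g\in V_R$, the product $\ell g$ is multilinear and lies in $W_{n+1}$. Since $\nabla(\ell g)=\ell\nabla g+g\nabla\ell$, the value and gradient of $\ell g$ vanish on $Z''$ exactly when those of $g$ do. Hence $r(V_R,Z'')=r(\ell V_R,Z'')\le\eta$, and

$$\nu_R\le\eta+|Z'|(|R|+1).$$

Now include each index in $R$ independently with probability $q=1-1/n$. A setting of $Z_+$ can be in $Z'$ only if $R$ contains the first $n$ elements of its support. This has probability $q^n$. Given this event, the mean of $|R|+1$ is $n+q(M-n)+1=qM+2\le q(M+4)$. Taking expectations yields

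$$q^n(N-u)\le\eta+|Z_+|\,q^{n+1}(M+4). \tag{5}$$

Adding (4) and (5) cancels $\eta$ and gives

$$(1+q^n)(N-u)\le(1+q^{n+1})(M+4)|Z_+| .$$

As $q^n\ge\frac14$, we have $(1+q^n)/(1+q^{n+1})=1+q^n/\big(n(1+q^{n+1})\big)\ge1+\frac1{5n}$. □

**Theorem 2** *For all $M\ge n\ge2$,*

$$P(M,n)\ge\Big(1+\frac1{6n}\Big)\frac N{M+4}.$$

*Proof:* Put $\rho=u/N$. Since $|Z|\ge|\mathcal S|+|Z_+|$, the two lemmas give

$$\frac{|Z|(M+4)}N\ge1+\frac1n\Big(\frac{\rho^2}2+\frac{1-\rho}5\Big).$$

The expression in parentheses is smallest at $\rho=\frac15$, where it equals $\frac9{50}>\frac16$. □

## 5 ELIMINATING COEFFICIENTS BY PROBES

In this section, we reduce the construction of determining sets to a deletion process on families of $n$-sets. The reduction uses widely separated scales, an idea familiar from the tropical approach to secant varieties (Draisma 2008).

A *probe* consists of an ordered set $B=(b_1,b_2,\dots)$ of indices and a vector $g_S$ for each $(n-1)$-subset $S$ of $B$. For any $S\subseteq B$, put $\omega(S)=\sum_{b_i\in S}2^i$. We use two kinds of probe.

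- A *line probe* has $|B|=n-1+s$ with $s\ge0$, and $g_S=1$ for all $S$. Its *cost* is $s+1$.
- A *quadratic probe* of dimension $h$ has $|B|=n+1$, and $g_S=\ell_i\ell_j$ when $B\setminus S=\{b_i,b_j\}$. Its cost is $\binom{h+2}2$.

Here $\ell_1,\dots,\ell_{n+1}$ are linear forms on $\mathbb R^h$, fixed once for each $h$. They are chosen generically, so that every subfamily of their products has the largest possible rank. A quadratic probe costs only $1+2/h$ times the dimension $\binom{h+1}2$ of the space of quadratic forms. This is the source of its efficiency.

**Lemma 3** *For every probe and every $\varepsilon>0$, there is a set of settings, no more numerous than the cost, with the following property. If the gradient of $f\in W_n$ vanishes at these settings, then*

$$\sum_{S\subseteq B,\ |S|=n-1}\varepsilon^{\omega(S)}c_{S+w}\,g_S=0\qquad\text{for all }w\notin B. \tag{6}$$

*Proof:* All settings will be zero outside $B$. For a line probe, take $z_{b_i}=\varepsilon^{2^i}y$ with $y\ne0$. Then $y^{1-n}\partial_wf(z)$ is a polynomial in $y$ of degree at most $s$, whose constant term is the sum in (6). Any $s+1$ distinct nonzero values of $y$ suffice.

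For a quadratic probe, take $z_{b_i}=\varepsilon^{2^i}/(1+\ell_i(y))$ with $y\in\mathbb R^h$ near the origin. Then

$$\partial_wf(z)\prod_{i=1}^{n+1}(1+\ell_i(y))=\sum_{S\subseteq B,\ |S|\ge n-1}\varepsilon^{\omega(S)}c_{S+w}\prod_{b_i\notin S}(1+\ell_i(y)).$$

This is a polynomial in $y$ of degree at most 2, whose quadratic part is the sum in (6). Choose $\binom{h+2}2$ points near the origin at which no nonzero polynomial of degree at most 2 vanishes throughout. □

A probe *acts* on a family $\mathcal K$ of $n$-sets as follows. For each $w\notin B$, list the sets $S\subseteq B$ with $S+w\in\mathcal K$ by increasing $\omega(S)$. Delete $S+w$ from $\mathcal K$ if $g_S$ is not in the span of the earlier vectors of the list. Different $w$ concern different members of $\mathcal K$. The number of deletions for $w$ is the rank of its list.

**Theorem 3** *If a sequence of probes of total cost $k$ reduces the family of all $n$-sets to the empty family, then $P(M,n)\le k+\sum_{i\le n-2}\binom Mi$.*

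*Proof:* By (2), a multilinear polynomial with zero value and gradient at all $1_S$ with $|S|\le n-2$ lies in $W_n$. It remains to choose an $\varepsilon$ for each probe such that the equations (6) force the vector $c=(c_A)_{|A|=n}$ to vanish.

Let $\mathcal K_t$ be the family left after $t$ probes. We choose the $\varepsilon$'s backwards and maintain the following property: the linear map $F_t$ formed by the equations of all probes after the $t$-th is injective on the vectors supported in $\mathcal K_t$. For the last $t$ this is trivial, and for $t=0$ it is what we need.

Assume the property for $t$. Let $c$ be supported in $\mathcal K_{t-1}$ and satisfy (6) for probe $t$. In the list of any $w$, the deleted vectors are independent, and each retained vector is a combination of deleted vectors that precede it. Taking the coordinate of (6) along a deleted $g_S$ gives

$$c_{S+w}=-\sum_{S'}\alpha_{S,S',w}\,\varepsilon^{\omega(S')-\omega(S)}\,c_{S'+w}.$$

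The sum runs over the retained $S'$ with $\omega(S')>\omega(S)$, and the $\alpha$'s do not depend on $\varepsilon$. Thus $c=c'+L_\varepsilon c'$, where $c'$ is the restriction of $c$ to $\mathcal K_t$ and the linear map $L_\varepsilon$ tends to 0 with $\varepsilon$.

Injectivity survives small perturbations. For small $\varepsilon$, therefore, $F_t(c'+L_\varepsilon c')=0$ implies $c'=0$, and hence $c=0$. This is the property for $t-1$. □

Two further facts about probes will be needed.

**Lemma 4** *Applying the same probe to two families does not increase the size of their symmetric difference.*

*Proof:* It suffices to consider the insertion of one vector $g$ into one list. If $g$ depends on its predecessors, it is retained and nothing else changes. Otherwise $g$ is deleted. The only vector that changes status is then the first one, if any, that brings $g$ into the span of the original list. It changes from deleted to retained. □

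**Lemma 5** *Let a graph on $\{1,\dots,n+1\}$ have maximum degree at most $\Delta$ and at least $4h^2+8h\Delta$ edges. Then the products $\ell_i\ell_j$ over its edges span all quadratic forms on $\mathbb R^h$.*

*Proof:* Pass to a bipartite subgraph with at least $2h^2+4h\Delta$ edges. We form, one after another, $h$ disjoint groups of left vertices, each with at least $h$ neighbours. While the neighbourhood $J$ of the current group has fewer than $h$ vertices, add an unused left vertex that has more than half of its edges ending outside $J$.

Such a vertex exists. By the rule for adding vertices, a group has at most twice as many edges as neighbours, hence fewer than $2(h+\Delta)$ edges. So more than $2h\Delta$ edges start at unused left vertices, and fewer than $h\Delta$ of them end in $J$.

Now specialise the forms. Give the vertices of the $r$-th group the coordinate form $y_r$, and give the right vertices forms of which any $h$ are independent. The products then span $y_r\ell$ for every $r$ and every linear form $\ell$. The rank for generic forms is at least as large. □

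## 6 A MATCHING METHOD

In this section, $n\ge3$ and $M\ge n^6$. The *density* of a family $\mathcal K$ is $|\mathcal K|/N$. At density $\kappa$, we shall use random quadratic probes of dimension proportional to $n\sqrt\kappa$. Their relative loss is $O(1/(n\sqrt\kappa))$, and the integral of this over $0<\kappa<1$ is $O(1/n)$. A greedy phase removes what is left. This two-phase plan is modelled on the covering method of Rödl (1985).

The random phase requires the remaining family to stay evenly spread. For a function $\varphi$ on $r$-sets, define a function on $(r-1)$-sets by $D\varphi(S)=\sum_{w\notin S}\varphi(S+w)$. Its adjoint $D^*$ sums a function over the subsets with one element fewer. All norms are Euclidean.

**Lemma 6** *Let $\varphi$ be a function on $n$-sets, $\beta=\|\varphi\|^2$ and $\gamma=\|D^2\varphi\|^2$. Then*

$$\|D^*\varphi\|^2\le2M\beta+\gamma/M,\qquad\|(D^*)^2\varphi\|^2\le6M^2\beta+5\gamma .$$

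*Proof:* On $r$-sets we have the standard identity $DD^*=D^*D+(M-2r)I$. It implies $\|D^*\psi\|^2\le\|D\psi\|^2+M\|\psi\|^2$ for every $\psi$.

Put $\alpha=\|D\varphi\|^2$. Then $\|D^*D\varphi\|^2\le\gamma+M\alpha$, and so $\alpha^2=\langle\varphi,D^*D\varphi\rangle^2\le\beta(\gamma+M\alpha)$. If $\alpha>M\beta$, this gives $\alpha-M\beta\le\beta\gamma/\alpha\le\gamma/M$. In either case $\alpha\le M\beta+\gamma/M$, and the first inequality follows.

We also obtain $\|D^*D\varphi\|^2\le M^2\beta+2\gamma$. The identity then gives $\|DD^*\varphi\|^2\le4M^2\beta+4\gamma$. Finally, $\|(D^*)^2\varphi\|^2\le\|DD^*\varphi\|^2+M\|D^*\varphi\|^2$. □

**Theorem 4** *There is a sequence of quadratic probes, of total cost at most $(1+2600/n)\,N/(M-n-1)$, that reduces the family of all $n$-sets to density at most $(200/(n+1))^2$.*

*Proof:* Let $\mathcal K_0$ contain all $n$-sets. Given the random family $\mathcal K_t$, let $\kappa_t$ be its expected density, and put

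$$\lambda_t=(n+1)\sqrt{\kappa_t},\qquad h_t=\lfloor\lambda_t/200\rfloor,\qquad j_t=\binom{h_t+1}2 .$$

These numbers are not random. Stop if $\lambda_t<200$. Otherwise obtain $\mathcal K_{t+1}$ by a quadratic probe of dimension $h_t$, on an ordered set $B_t$ drawn uniformly and independently of the past. By symmetry, each $n$-set lies in $\mathcal K_t$ with probability $\kappa_t$. We prove by induction that every step satisfies

$$N(\kappa_t-\kappa_{t+1})\ge j_t(M-n-1)(1-65/\lambda_t). \tag{7}$$

The right side is at least $j_tM/2$. If (7) holds for the steps before $t$, we therefore have $\sum_{\tau<t}j_\tau\le2N/M$. Drop the index $t$ and put $\varphi=1_{\mathcal K}-\kappa$, so that $\mathbb E\|\varphi\|^2\le\kappa N$.

*Sets of size $n-2$.* For such a set $T$, let $k_T$ count the members of $\mathcal K$ that contain it. Then $D^2\varphi(T)=2(k_T-\mathbb Ek_T)$. Let $k_T^\tau$ be the count when $B_\tau$ alone is redrawn. The Efron–Stein inequality (Steele 1986) states that

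$$\operatorname{Var}k_T\le\tfrac12\sum_{\tau<t}\mathbb E(k_T-k_T^\tau)^2 .$$

Probe $\tau$ deletes at most $j_\tau M$ sets. By Lemma 4, redrawing it changes $\mathcal K$ in at most $2j_\tau M$ members. Each member contains $\binom n2$ sets $T$, so $\sum_T(k_T-k_T^\tau)^2\le\binom n2(2j_\tau M)^2$. Using $j_\tau\le n^2/8$, then $\kappa\ge n^{-2}$ and $M\ge n^6$, we get

$$\mathbb E\|D^2\varphi\|^2\le4n^2M^2\sum_{\tau<t}j_\tau^2\le n^4MN\le\kappa M^2N .$$

Lemma 6 now gives

$$\mathbb E\|D^*\varphi\|^2\le3\kappa MN,\qquad\mathbb E\|(D^*)^2\varphi\|^2\le11\kappa M^2N. \tag{8}$$

*The next probe.* Draw $w$ uniformly outside $B$. Then $Q=B+w$ is a uniform $(n+2)$-set, independent of $\mathcal K$. Form a graph on $Q$ by joining $i$ and $i'$ when $Q-i-i'\in\mathcal K$. Let $d_i$ be its degrees and $m$ its number of edges, and put

$$\bar d=(n+1)\kappa\le\lambda,\qquad\bar m=\binom{n+2}2\kappa\ge\lambda^2/2 .$$

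We have $d_i-\bar d=D^*\varphi(Q-i)$ and $m-\bar m=\frac12(D^*)^2\varphi(Q)$. By (8),

$$\mathbb E\sum_{i\in Q}(d_i-\bar d)^2\le\frac{3(n+2)\kappa MN}{\binom M{n+1}}\le8\bar m,\qquad\mathbb E(m-\bar m)^2\le\frac{11\kappa M^2N}{4\binom M{n+2}}\le6\bar m .$$

Call $i$ *heavy* if $d_i>2\lambda$. A heavy vertex has $(d_i-\bar d)^2\ge\lambda d_i/2$, so the expected number of edges at heavy vertices is at most $16\bar m/\lambda$. By Markov's inequality, this number exceeds $\bar m/4$ with probability at most $64/\lambda$. By Chebyshev's inequality, $m<\bar m/2$ has probability at most $24/\bar m\le1/\lambda$.

If neither event occurs, discard the edges at heavy vertices and then the vertex $w$. The remaining graph on $B$ has maximum degree at most $2\lambda$, and it has at least

$$\lambda^2/8-2\lambda\ge4h^2+16h\lambda$$

edges. Each edge corresponds to an entry in the list of $w$. By Lemma 5, this list has rank $j$. Summing over the $M-n-1$ choices of $w$ proves (7), which also shows that the process stops.

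*The cost.* Since $h_t\ge\lambda_t/400$, probe $t$ costs $j_t(1+2/h_t)\le j_t(1+800/\lambda_t)$. By (7) and $\lambda_t\ge200$, this is at most

$$\frac N{M-n-1}\,(\kappa_t-\kappa_{t+1})\Big(1+\frac{1300}{(n+1)\sqrt{\kappa_t}}\Big).$$

The last factor is a decreasing function of $\kappa_t$. The total cost is thus at most $N/(M-n-1)$ times its integral over $(0,1)$, which is $1+2600/(n+1)$. Some outcome of the process ends with a density no larger than the expected one. □

The greedy phase rests on the next lemma, which holds for every family.

**Lemma 7** *Let $\mathcal K$ have density $\kappa$, and suppose that $\sigma=\kappa^{1/n}\ge4n/M$. Then some line probe of cost at most $2(1+\ln(1/\kappa))/\sigma$ deletes at least $\sigma M/4$ members.*

*Proof:* Put $s=\lfloor2n(1-\sigma)/\sigma\rfloor+1$. Then $n+s\le2n/\sigma\le M/2$. The cost $s+1$ is within the stated bound, because $n(1-\sigma)\le\ln(1/\kappa)$.

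Draw uniformly, in turn, a member $A\in\mathcal K$, a superset $Q$ of size $n+s$, and an element $w\in Q\setminus A$. Put $B=Q-w$. Given $B$, the element $w$ is uniform outside $B$.

Let $m$ be the number of members of $\mathcal K$ inside $Q$, and let their union have size $n+s'$. A given $Q$ is drawn with probability $m/\big(\kappa N\binom{M-n}s\big)$. Hence $\mathbb E(1/m)\le1/\big(\kappa\binom{n+s}n\big)$. We also have

$$m\le\binom{n+s'}n\le\binom{n+s}n\Big(\frac{n+s'}{n+s}\Big)^n .$$

Two applications of Jensen's inequality give

$$\ln\kappa\le\mathbb E\ln\frac m{\binom{n+s}n}\le n\ln\frac{n+\mathbb Es'}{n+s}.$$

Therefore $\mathbb Es'\ge\sigma s-n(1-\sigma)\ge\sigma s/2$.

Given $A$ and $Q$, the element $w$ belongs to a member of $\mathcal K$ inside $Q$ with probability $s'/s$. In that case its list for $B$ is not empty. So there is a $B$ for which a fraction at least $\sigma/2$ of the elements outside $B$ cause a deletion. There are at least $M/2$ elements outside $B$. □

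Theorems 3 and 4 and Lemma 7 lead to the following choice of settings.

1. Take the settings $1_S$ with $|S|\le n-2$.
2. Apply the quadratic probes of Theorem 4 to the family of all $n$-sets.
3. Apply the line probes of Lemma 7 for as long as the density is at least $(4n/M)^n$.
4. Delete each remaining set $A$ by a line probe of cost 1 on an $(n-1)$-subset of $A$.
5. Convert the probes into settings as in Theorem 3, and scale all settings towards the origin until they are admissible.

The result depends only on $M$ and $n$, apart from the final scaling.

**Theorem 5** *For $n\ge3$ and $M\ge n^6$, we have $P(M,n)\le(1+16000/n)\,N/M$.*

*Proof:* We express costs in units of $N/M$.

Step 1 takes at most $2\binom M{n-2}\le8n^2N/M^2$ settings, which is at most $1/n$ units. Step 2 costs at most $(1+2600/n)M/(M-n-1)\le1+2700/n$ units.

In Step 3, a probe at density $\kappa$ spends at most $\psi(\kappa)/M$ settings per deleted set, where

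$$\psi(\kappa)=8\kappa^{-2/n}\big(1+\ln(1/\kappa)\big).$$

This function is decreasing, so the step costs at most $\int_0^{\kappa_*}\psi(\kappa)\,d\kappa$ units, with $\kappa_*=\min\{1,(200/(n+1))^2\}$. For $n\ge8$ we have $\psi(\kappa)\le32\kappa^{-1/2}$, and the integral is at most $64\sqrt{\kappa_*}\le12800/n$. For $3\le n<8$ it is at most $8\int_0^1\kappa^{-2/3}(1+\ln(1/\kappa))\,d\kappa=96$, which is again below $12800/n$.

Since $N\le(3M/n)^n$, fewer than $12^n$ sets reach Step 4. This is at most $1/n$ units, because $N/(nM)\ge(M/n)^{n-1}/n^2\ge n^{5n-7}\ge12^n$.

The four costs add up to less than $1+16000/n$ units. □

**Corollary 1** *For $n\ge3$ and $M\ge n^6$, the bounds (1) hold with $C=16000$.*

*Proof:* In this range, $(1+\frac1{6n})M/(M+4)\ge1+\frac1{7n}$. Combine Theorems 2 and 5. □

Only Step 3 can use settings that alter more than $n+1$ parameters, and it accounts for a fraction $O(1/n)$ of the rounds.

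## 7 CONCLUDING REMARKS

We have shown how far repeated one-way analysis can be taken when all $n$-way functions are wanted. For $n\ge3$ and $M\ge n^6$, the optimal number of rounds exceeds the count of equations by a fraction $\Theta(1/n)$. This fraction does not vanish as the number of parameters grows. By (3), it does vanish when an arbitrarily small error is accepted, so the excess is caused by the demand for exactness.

Our results count rounds only. They do not address the cost or the numerical stability of solving the equations. The constant in Theorem 5 is large, and for the small values of $n$ met in practice the Turán systems of Section 3 give the better bound. Theorem 2 applies to these small values as well.

Two questions remain. The first is whether $n$ times the relative excess converges, as $M$ and then $n$ tend to infinity. The second concerns three-way analysis. Splitting the parameters into two halves and taking all pairs within each half gives a Turán system, and hence $(\frac14+o(1))M^2$ rounds. Theorem 2 shows that $(\frac{19}{108}-o(1))M^2$ rounds are necessary, against $M^2/6$ from counting. We do not know whether general settings can improve on the constant $\frac14$.
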